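# APPROXIMATION THRESHOLDS FOR BISIMULATION METRICS IN FACTORED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferns, Panangaden and Precup [SIAM J. Comput., 40 (2011), pp. 1662–1714] gave a sampling scheme for bisimulation distances, and anticipated large savings from running it on factored models. We determine how large the savings can be when the discount factor $c$ and the number of actions are fixed. For models of size $n$ given by circuits, or by dynamic Bayes nets with decision diagrams, randomized polynomial time achieves additive error $O(c^{\log^* n})$, and an error smaller by a suitable constant factor is NP-hard to achieve. For circuits, distinguishing such a distance from a negligible one is complete for statistical zero knowledge. For networks with at most $\Delta$ parents per variable and a reward that averages local terms, we achieve error $\epsilon$ in time $\exp(\epsilon^{-\beta^*-o(1)})\,n^{O(1)}$, where $\beta^*=\max\{2,\log\Delta/\log(1/c)\}$. This exponent is optimal under the Exponential Time Hypothesis.

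**Key words.** bisimulation, metrics, factored Markov decision process, hardness of approximation

**AMS subject classifications.** 90C40, 68Q17, 68W25, 68T37

## 1. Introduction.

A bisimulation metric measures how differently two states of a Markov decision process (MDP) behave. It vanishes exactly on bisimilar states, and it bounds the difference between optimal values. It can therefore certify that a small model is a good substitute for a large one.

Ferns, Panangaden and Precup [10] estimate such a metric on compact state spaces by discretizing, sampling, and solving assignment problems. The cost is quadratic in the number of discretized states. In applications, however, a state is usually a vector of variables, and there are exponentially many states. In [10, §8.2] they express the belief that the calculation can be carried out directly on a dynamic Bayes net or on decision diagrams, at a much lower cost.

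There is a good reason to hope so. When the discount is fixed, only the first $O(\log(1/\epsilon))$ steps matter at accuracy $\epsilon$. Sparse sampling [20] exploits this to estimate an optimal value in polynomial time, for $\epsilon$ as small as $2^{-\sqrt{\log n}}$. Hardness proofs that simulate long computations do not apply in this regime.

In this paper we locate the limits of factored metric calculation. Throughout, the discount factor $c$ and the number of actions are fixed. Our contributions are the following.

(i) For circuits, and for networks with decision diagrams, the best additive error attainable in randomized polynomial time is $\Theta(c^{\log^* n})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 3.3 and 5.4).

(ii) For networks of fixed in-degree $\Delta\ge2$ whose reward averages local terms, we give a deterministic approximation scheme that is singly exponential in a power of $1/\epsilon$. The power is optimal under the Exponential Time Hypothesis (Theorems 3.4 and 5.5). It equals $2$ when $\Delta c^2\le1$, and is larger otherwise.

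(iii) The NP-hardness in (i) comes from tolerating small distances. For circuits, separating a small constant multiple of $c^{\log^* n}$ from a negligible distance is complete for the class SZK (Theorem 6.1).

All the lower bounds hold with a single action.

Section 2 fixes notation, and §3 presents the two algorithms. In §4 we recall the hard problems from which we reduce. The matching lower bounds are in §5, and negligible distances are treated in §6. We discuss related work and open questions in §7.

## 2. Background.

All state spaces are finite. We fix a rational $c\in(0,1)$ and a finite action set $A$. Implicit constants may depend on $c$, $|A|$ and, where it occurs, $\Delta$. We write $\log$ for the logarithm in base two. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, let $\log^*n$ be the least $j$ with $\mathrm{tow}(j)\ge n$, and put
$$\tau(n)=c^{\log^*n}.$$

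**2.1. Bisimulation Metrics.** An MDP has rewards $r_s^a\in[0,1]$ and transition distributions $P_s^a$. For a pseudometric $h\le1$, the Kantorovich distance $T_K(h)(P,Q)$ is the least expectation of $h$ under a coupling of $P$ and $Q$. By duality, it is also the maximum of $P(f)-Q(f)$ over $[0,1]$-valued functions $f$ that are 1-Lipschitz for $h$. It is at most the total variation distance $TV(P,Q)$.

By [10, Theorem 3.12], there is a unique pseudometric $\rho^*$ satisfying
$$\rho^*(s,s')=\max_{a\in A}\big((1-c)|r_s^a-r_{s'}^a|+c\,T_K(\rho^*)(P_s^a,P_{s'}^a)\big),\tag{2.1}$$
and $\rho^*\le1$. We compare states of different MDPs in their disjoint union. This leaves the distances within each MDP unchanged [10, Theorem 3.19].

The following consequence of (2.1) is standard; see [6, 11].

**Lemma 2.1.** *Let $(X_t,Y_t)$ be adapted to a filtration $(\mathcal F_t)$ and start at $(s,s')$. Let $a_t$ be the first action attaining the maximum in (2.1) at $(X_t,Y_t)$. Suppose that, given $\mathcal F_t$, the laws of $X_{t+1}$ and $Y_{t+1}$ are $P^{a_t}_{X_t}$ and $P^{a_t}_{Y_t}$. Then*
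$$\rho^*(s,s')\le(1-c)\sum_{t\ge0}c^t\,\mathbb E|r^{a_t}_{X_t}-r^{a_t}_{Y_t}|,$$
*with equality if every step uses an optimal coupling for $\rho^*$.*

*Proof.* The Kantorovich term at time $t$ is at most $\mathbb E[\rho^*(X_{t+1},Y_{t+1})\mid\mathcal F_t]$, with equality for an optimal coupling. Substitute this in (2.1) and iterate. □

**2.2. Factored Representations.** A factored MDP has state space $S=\{0,1\}^d$. Its *size* $n\ge d$ is the length of its description. Numerical data are dyadic rationals written in binary.

**Definition 2.2.**

1. A *circuit MDP* has two Boolean circuits for each action. One computes the next state from the current state and fair coins. The other computes the reward of the current state.
2. In a *network*, the variables of the next state are independent given the current state and action. For each action, their probabilities and the reward are given by ordered multi-terminal binary decision diagrams.
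3. A *$\Delta$-local network*, where $\Delta\ge2$, has the same independence property. Each variable has at most $\Delta$ parents, common to all actions, and a table of probabilities. The reward is $\sum_i\lambda_ir_i$, where $\lambda$ is a probability vector and each $r_i$ is a $[0,1]$-valued table indexed by the action and at most $\Delta$ variables.

The second format includes ordered decision trees, in the style of [4]. The third is the additive model of [17], normalized so that rewards lie in $[0,1]$. Both convert to circuit MDPs in polynomial time.

For a function $\delta$ and a constant $\kappa$, the promise problem $\mathrm{Gap}(\delta,\kappa)$ takes a factored MDP with $\delta(n)<\kappa$ and two states $s,s'$. It asks us to distinguish
$$\text{near: }\rho^*(s,s')\le\delta(n)\tau(n)\qquad\text{from}\qquad\text{far: }\rho^*(s,s')\ge\kappa\tau(n).$$

**2.3. A Mathematical Review.** Finner's inequality [12] concerns nonnegative functions $g_i$, each reading some members of a family of independent random variables. Suppose that $p_i\in(0,1]$ and that, for each variable, the $p_i$ of the functions reading it sum to at most one. Then $\mathbb E\prod_i g_i^{p_i}\le\prod_i(\mathbb Eg_i)^{p_i}$. This gives a weighted form of the concentration bound in [13].

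**Lemma 2.3.** *Suppose each of $Z_1,\dots,Z_J$ is a convex combination of $[0,1]$-valued functions of independent variables, in which the terms reading any one variable have total weight at most $\theta$. Then*
$$\mathbb E\max_{k\le J}|Z_k-\mathbb EZ_k|\le\sqrt{\theta\ln(2J)/2}.$$

*Proof.* Let $Z=\sum_i\lambda_if_i$ be one of the combinations. Ignore terms of weight zero and terms that read no variable. Apply Finner's inequality with $p_i=\lambda_i/\theta$ and $g_i=\exp(x\theta(f_i-\mathbb Ef_i))$. Hoeffding's lemma gives $\mathbb Eg_i\le e^{x^2\theta^2/8}$, so $\mathbb Ee^{x(Z-\mathbb EZ)}\le e^{x^2\theta/8}$ for every real $x$. By Jensen's inequality the expected maximum is at most $\ln(2J)/x+x\theta/8$ for every $x>0$. Now optimize $x$. □

## 3. Distance Approximation Schemes.

**3.1. Circuits.** Our first scheme grows a sparse tree of samples from each state, as in [20], and discards the names of the sampled states. We compare these trees with finite rational approximants like those of [9]. The rounding precision must vary with the height if we are to lose only a constant factor.

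Put $\gamma_j=(c/2)^j$. We define finite sets $\mathcal V_j$ of *types*, and write $N_j=|\mathcal V_j|$. The set $\mathcal V_0$ consists of one absorbing state of reward zero. For $j\ge1$, let $q_j=\lceil N_{j-1}/\gamma_j\rceil$. A type $u\in\mathcal V_j$ specifies, for each action $a$, a reward $r_u^a\in[0,1]$ and a distribution $P_u^a$ on $\mathcal V_{j-1}$, with all numbers multiples of $1/q_j$. The types up to any given height form an MDP.

Each state $s$ has a type $[s]_j\in\mathcal V_j$, defined recursively. Round $r_s^a$ down to a multiple of $1/q_j$. Round down in the same way the probabilities of $[X]_{j-1}$, where $X\sim P_s^a$, and give the leftover mass to one point of the original support. Rewards change by at most $\gamma_j$, and distributions change by at most $\gamma_j$ in total variation.

**Lemma 3.1.** *There is an integer constant $b\ge1$ such that $N_j\le\mathrm{tow}(j+b)$ for all $j$. Moreover, $\rho^*(s,[s]_j)\le2c^j$ for all $s$ and $j$.*

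*Proof.* We have $N_j\ge1/\gamma_j$ for all $j$, so $q_j\le(2/c)N_{j-1}^2+1$. Hence, for a constant $B\ge1$,
$$N_j\le(q_j+1)^{|A|(N_{j-1}+1)}\le2^{BN_{j-1}^2}.$$
The numbers $x_j=4BN_j^2$ therefore satisfy $x_j\le2^{x_{j-1}}$. This proves the first claim.

Let $e_j=\max_s\rho^*(s,[s]_j)$. Couple $X$ with $[X]_{j-1}$ and then correct for the rounding. This gives
$$e_j\le(1-c)\gamma_j+c(e_{j-1}+\gamma_j).$$
Since $e_0\le1$, we obtain $e_j\le c^j(1+\sum_{i=1}^j2^{-i})\le2c^j$. □

Let $U_j=\min\{\mathrm{tow}(j+b),2^n\}$ and $k_j=\lceil2\gamma_j^{-2}\rceil\,\lceil\log(4|A|U_j^2)\rceil$. The *sample tree* $\mathsf T_0(s)$ is empty. For $j\ge1$, the tree $\mathsf T_j(s)$ records the following for each action $a$, using independent randomness:

- the rounded reward $h_j\lfloor r_s^a/h_j+V\rfloor$, where $V$ is uniform on $[0,1)$ and $h_j$ is the power of two in $(\gamma_j/2,\gamma_j]$;
- a list of $k_j$ independent trees $\mathsf T_i^a=\mathsf T_{j-1}(X_i^a)$, where $X_i^a\sim P_s^a$.

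Rewards are dyadic, so a circuit can sample this tree exactly.

Suppose that $j\le\log^*n+O(1)$. Then $\gamma_j^{-2}=O(\log n)$. Since $\mathrm{tow}(\log^*n-2)<\log n$, it follows that
$$k_j=O(\log^2n)\ \text{ if }j\le\log^*n-b-1,\qquad k_j=O(n\log n)\ \text{ otherwise.}\tag{3.1}$$

The next lemma locates a state from its sample tree. Let $\mathcal U_j$ be $\mathcal V_j$ at every level, or else the set of realized types $\{[s]_j:s\in S\}$ at every level. In either case, types in $\mathcal U_j$ have all their successors in $\mathcal U_{j-1}$. We identify $u\in\mathcal U_j$ with the vector $\rho^*(u,\cdot)\in[0,1]^{\mathcal U_j}$. This identification is an isometry for the uniform norm.

**Lemma 3.2.** *Suppose $|\mathcal U_j|\le U_j$ for all $j\le H$. Then there are maps $v_j$ from trees to $[0,1]^{\mathcal U_j}$ such that, for all $s$ and all $j\le H$,*
$$\mathbb E\,\|v_j(\mathsf T_j(s))-[s]_j\|\le2c^j.$$

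*Proof.* Take $v_0=0$. For $a\in A$ and $u,u'\in\mathcal U_j$, choose an optimal dual function $f_{a,u,u'}:\mathcal U_{j-1}\to[0,1]$ for $T_K(\rho^*)(P_u^a,P_{u'}^a)$. Extend each such function $f$ to all vectors by
$$f(v)=\min\Big\{1,\ \min_{w\in\mathcal U_{j-1}}\big(f(w)+\|v-w\|\big)\Big\}.$$
The extension is 1-Lipschitz and $[0,1]$-valued. For all $u_0,u'\in\mathcal U_j$,
$$\rho^*(u_0,u')=\max_{a,u}\Big((1-c)|r^a_{u_0}-r^a_{u'}|+c\big(P^a_{u_0}(f_{a,u,u'})-P^a_{u'}(f_{a,u,u'})\big)\Big).\tag{3.2}$$
Indeed, every $u$ supplies a feasible dual function, and $u=u_0$ supplies an optimal one.

Define the $u'$-coordinate of $v_j(\mathsf T)$ by making two substitutions in (3.2). Replace $r^a_{u_0}$ by the recorded reward, and replace $P^a_{u_0}(f)$ by $k_j^{-1}\sum_if(v_{j-1}(\mathsf T_i^a))$. Then truncate the result to $[0,1]$.

Let $e_j$ be the largest expected error over all $s$. Fix $s$, put $u_0=[s]_j$, and consider the averages
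$$\frac1{k_j}\sum_if_{a,u,u'}([X_i^a]_{j-1})\qquad\text{and}\qquad\frac1{k_j}\sum_i\|v_{j-1}(\mathsf T_i^a)-[X_i^a]_{j-1}\|.$$
There are at most $2|A|U_j^2$ of them. Let $Z$ be the largest deviation of any of them from its mean. Lemma 2.3, with $\theta=1/k_j$, gives $\mathbb EZ\le\gamma_j/2$.

The first substitution changes the reward by at most $2\gamma_j$. The second changes the integral by at most $(e_{j-1}+Z)+Z+\gamma_j$. These three terms account for decoding, sampling and rounding, respectively. Therefore $e_j\le ce_{j-1}+2\gamma_j$. Since $e_0=0$, we get $e_j\le2c^j$. □

**Theorem 3.3.** *There is a constant $K$ and a randomized polynomial-time algorithm that, given a circuit MDP of size $n$ and states $s,s'$, returns $\rho^*(s,s')$ to within $K\tau(n)$ with probability at least $2/3$.*

*Proof.* Let $H=\log^*n-b-2$. If $H\le0$, return zero; the error is at most $1\le c^H$. Otherwise take $\mathcal U_j=\mathcal V_j$ for $j\le H$. Each of these sets has fewer than $\log n$ elements. We can therefore list the types, and compute their distances and dual functions level by level by linear programming. By (3.1), a sample tree of height $H$ has $(\log n)^{O(\log^*n)}=n^{o(1)}$ nodes.

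Return $\|v_H(\mathsf T_H(s))-v_H(\mathsf T_H(s'))\|$. By Lemmas 3.1 and 3.2, the expected error is at most $8c^H$. Markov's inequality gives the claim with $K=24c^{-b-2}$. □

**3.2. Local Networks.** Locality permits much higher accuracy. The reward may still depend on every variable, so it is not enough to discard irrelevant ones. Instead, we keep the few random choices that affect a large share of the reward, and average over the rest. Put
$$\alpha=\frac{\log\Delta}{\log(1/c)},\qquad\beta^*=\max\{2,\alpha\}.$$

**Theorem 3.4.** *Given a $\Delta$-local network of size $n$, states $s,s'$ and a rational $\epsilon\in(0,1/2)$, one can compute $\rho^*(s,s')$ to within $\epsilon$ deterministically in time*
$$\exp\big(O(\epsilon^{-\beta^*}\log^4(1/\epsilon))\big)\,n^{O(1)}.$$

*Proof.* Drive the network by independent uniform numbers, one for each variable at each time $t\ge1$. A variable becomes one when its number is below the relevant table entry. Only the position of this number among at most $|A|2^\Delta$ entries matters. We may thus regard it as a *coin* with a bounded number of outcomes.

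Let $H$ be least such that $c^H\le\epsilon/4$. For a word $\mathbf a\in A^{t+1}$, let $R_t(\mathbf a)$ be the reward at time $t$ when these actions are taken from $s$. Tracing parents backwards, the $i$th term of $R_t(\mathbf a)$ reads a set $C_{t,i}$ of at most $\Delta+\dots+\Delta^t\le2\Delta^t$ coins. This set depends on neither $s$ nor $\mathbf a$.

Call a coin $\omega$ *heavy* if, for some $t<H$,
$$\sum_{i:\ \omega\in C_{t,i}}\lambda_i>\theta_t,\qquad\text{where }\theta_t=\frac{\epsilon^2c^{-2t}}{16H^3|A|}.$$
For each $t$, the left-hand sides sum over all coins to at most $2\Delta^t$. The number of heavy coins is therefore at most
$$\sum_{t<H}\frac{2\Delta^t}{\theta_t}=32H^3|A|\,\epsilon^{-2}\sum_{t<H}(\Delta c^2)^t=O(H^4\epsilon^{-\beta^*}).\tag{3.3}$$
Here we used $c^H=\Theta(\epsilon)$ and $\Delta^H=\Theta(\epsilon^{-\alpha})$.

Let $\bar R_t(\mathbf a)$ be the expectation of $R_t(\mathbf a)$ given the heavy coins. It depends only on heavy coins of times at most $t$. Apply Lemma 2.3 conditionally on the heavy coins. Since $\ln(2|A|^{t+1})\le H|A|$ for $t<H$, we get
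$$\mathbb E\max_{\mathbf a}|R_t(\mathbf a)-\bar R_t(\mathbf a)|\le\sqrt{\theta_tH|A|}=\frac{\epsilon c^{-t}}{4H}.\tag{3.4}$$

Now build a tree-shaped MDP with root $\bar s$. A state at depth $t<H$ records the past actions and the heavy coins up to time $t$, and its rewards are given by $\bar R_t$. A transition records the action and draws the next heavy coins. States at depth $H$ are absorbing, with reward zero.

Run this MDP and the original network on the same coins. The bound (3.4) covers all action words at once, so it applies to the adaptively chosen actions of Lemma 2.1. Hence
$$\rho^*(s,\bar s)\le c^H+\sum_{t<H}c^t\,\frac{\epsilon c^{-t}}{4H}\le\frac\epsilon2.$$
Construct $\bar s'$ in the same way, and return $\rho^*(\bar s,\bar s')$. The error is at most $\epsilon$.

The size of each tree is exponential in the bound (3.3). Each term of $\bar R_t$ is computed by enumerating at most $2\Delta^H$ coins. The distance between the roots is then found by backward induction, solving one transportation problem for each action and each pair of states of equal depth. Transportation problems with integer marginals have integer optimal solutions. So each level multiplies the common denominator only by those of $c$ and of the transition and reward data, and the arithmetic stays within the stated time. □

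## 4. More Review: Two Hard Problems.

For a system $Gx=y$ of $m$ linear equations over $\mathbb F_2$, let $\nu$ be the least fraction of equations violated by an assignment. We use Håstad's theorem [18], in the almost-linear form due to Moshkovitz and Raz.

**Theorem 4.1** ([24]). *A 3-CNF formula with $N$ clauses can be transformed in polynomial time into a system of at most $N^{1+o(1)}$ equations, each in at most three variables. If the formula is satisfiable then $\nu=o(1)$. Otherwise $\nu\ge1/2-o(1)$.*

By adding equations $0=0$, we arrange that $m=2^\ell\ge4$. For large $N$ the two cases become $\nu=o(1)$ and $\nu\ge1/5$. We may assume that there are at most $3m$ variables. The Exponential Time Hypothesis (ETH), together with the sparsification lemma [19], implies that satisfiability of $N$ clauses cannot be decided in deterministic time $2^{o(N)}$.

SZK is the class of promise problems with statistical zero-knowledge proofs. It is closed under complement and under polynomial-time many-one reductions; see [25].

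**Theorem 4.2** ([25]). *Given two sampling circuits, it is SZK-complete to distinguish $TV\ge2/3$ from $TV\le1/3$ for their output laws. Given also $p$ in unary, one can transform the circuits in polynomial time so that these cases become $TV\ge1-2^{-p}$ and $TV\le2^{-p}$.*

## 5. Lower Bounds.

Every time step costs a factor $c$. A reduction must therefore bring an entire instance to bear on the reward in very few steps. We begin with a convenient language for doing so.

**5.1. Schedules and Fingerprints.**

**Definition 5.1.** A *schedule* of depth $D$ has Boolean nodes arranged in layers $0,\dots,D$. Layer zero contains a single node $\sigma$. Every other node is a fair coin or a specified function of the preceding layer. The *output* $R$ is a convex combination of the nodes of layer $D$.

Consider two runs, with $\sigma=0$ and $\sigma=1$, and mark the second with primes. A coupling of the runs is *causal* if it has a filtration $(\mathcal F_t)$ such that, for each run separately, the coins of layer $t$ are $\mathcal F_t$-measurable and are uniform given $\mathcal F_{t-1}$. Let $\Gamma$ be the infimum of $\mathbb E|R-R'|$ over causal couplings.

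A schedule defines a one-action MDP whose variables are its nodes and whose reward is $R$. At each step, $\sigma$ is set to zero, all coins are redrawn, and every other node applies its function to the old state. Let $s_0$ be the all-zero state, and let $s_1$ differ from it only in $\sigma$.

**Lemma 5.2.** $\rho^*(s_0,s_1)=(1-c)c^D\,\Gamma$.

*Proof.* Call a coin of layer $t$ drawn at time $t$ *diagonal*. The values in layer $t$ at time $t$, for $t=0,\dots,D$, form a run of the schedule on the diagonal coins. The values in a layer at any other time depend on neither these coins nor the initial value of $\sigma$.

The optimal coupling of Lemma 2.1 restricts to a causal coupling of the diagonal coins. Its contribution at time $D$ is at least $(1-c)c^D\Gamma$.

Conversely, extend any causal coupling by giving both processes the same independent non-diagonal coins. The rewards then agree at all times except possibly $D$, and Lemma 2.1 gives the reverse inequality. □

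We next turn any difference between two long strings into a difference in one bit. The device is repeated fingerprinting, an idea used for authentication by Gemmell and Naor [14].

Start with a string $W_1$ of length $m_1\ge2$. While $m_j>64$, draw $\xi_j$ uniformly from the field with $2^{2\lceil\log m_j\rceil}$ elements, and set
$$W_{j+1}=\big(\xi_j,\ p_{W_j}(\xi_j)\big),\qquad m_{j+1}=4\lceil\log m_j\rceil.$$
Here $p_W$ is the polynomial whose coefficients are the bits of $W$. At the first index $L$ with $m_L\le64$, draw a uniform $m_L$-bit integer $\xi_L$. The *fingerprint* of $W_1$ is the bit $o=\mathbf 1[\xi_L<W_L]$, where $W_L$ is read as an integer.

**Lemma 5.3.** *We have $L=\log^*m_1+O(1)$. Suppose that, in a schedule, each $\xi_j$ is drawn in a single layer that comes after all the coins determining $W_j$. Then every causal coupling satisfies*
$$\Pr[o\ne o']\ge2^{-65}\Pr[W_1\ne W_1'].$$

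*Proof.* For $j<L$ we have $\log m_j\le m_{j+1}\le m_j/2$. If $m_j\ge128$, then also $m_{j+1}/8\le\log(m_j/8)$. These inequalities give the estimate for $L$. They also give $\sum_{j<L}1/m_j\le1/32$.

Let $j<L$. Condition on the past before the layer of $\xi_j$, and suppose $W_j\ne W_j'$. The two polynomials agree at fewer than $m_j$ points of a field with at least $m_j^2$ elements. So they disagree at $\xi_j$ with probability at least $1-1/m_j$. When they do, $W_{j+1}\ne W_{j+1}'$ whatever the value of $\xi_j'$: if the first components agree, the second components differ. Thus $\Pr[W_L\ne W_L']\ge\frac12\Pr[W_1\ne W_1']$.

Finally, if $W_L\ne W_L'$, the conditional means of $o$ and $o'$ differ by at least $2^{-64}$. The two bits then differ with at least that conditional probability. □

**5.2. Networks with Decision Diagrams.** The transportation distance between two cosets of a linear code equals the least Hamming distance between their points, a fact used by Khot and Naor [21]. Fingerprinting lets the bisimulation metric detect this distance within $\log^*n+O(1)$ steps.

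**Theorem 5.4.** *There is a constant $\kappa>0$ such that $\mathrm{Gap}(\delta,\kappa)$ is NP-hard for every constant $\delta\in(0,\kappa)$. This holds for one-action networks whose probabilities are ordered decision trees with leaves in $\{0,\frac12,1\}$ and whose reward is a single variable. In particular, approximating $\rho^*$ to within $\kappa\tau(n)/3$ is NP-hard.*

*Proof.* Take a system from §4, with $m=2^\ell$ equations, and build the following schedule.

| Layer | Computed nodes | Fresh coins |
|---|---|---|
| $1$ | a copy of $\sigma$ | an assignment $x$ |
| $2$ | $w=Gx+\sigma y$ | an index $i\in\{0,1\}^\ell$ |
| $3$ | $W_1=(i,w_i)$ | $\xi_1$ |
| $j+2$, for $2\le j\le L$ | $W_j$ | $\xi_j$ |
| $L+3$ | the output $R=o$ | none |

We claim that
$$2^{-65}\nu\le\Gamma\le\nu.\tag{5.1}$$

For the upper bound, let $x^*$ be an optimal assignment. Couple $x'=x+x^*$, and use identical coins afterwards. Then $w+w'=Gx^*+y$, so $W_1\ne W_1'$ with probability $\nu$. The outputs agree whenever $W_1=W_1'$.

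For the lower bound, take any causal coupling. The vector $w+w'=G(x+x')+y$ is $\mathcal F_1$-measurable and has at least $\nu m$ nonzero entries. The index $i$ is uniform given $\mathcal F_1$, so $w_i\ne w_i'$ with probability at least $\nu$. This event forces $(i,w_i)\ne(i',w'_{i'})$, whatever $i'$ is. Lemma 5.3 now gives (5.1).

The node $w_i$ in layer 3 has a decision tree of size $O(m)$, which reads $i$ and then one entry of $w$. Every other computed node reads $O(\log m)$ variables, so it has a complete tree of polynomial size. Any variable order that places $i$ before $w$ serves all these trees.

The network can thus be built in polynomial time, and $m\le n\le m^{O(1)}$. By Lemma 5.3, there is an absolute constant $C$ with $|D-\log^*n|\le C$. Lemma 5.2 and (5.1) give
$$2^{-65}(1-c)c^C\,\nu\,\tau(n)\le\rho^*(s_0,s_1)\le c^{-C}\,\nu\,\tau(n).$$
Take $\kappa=2^{-65}(1-c)c^C/5$. For sufficiently large formulas, satisfiable ones yield near instances and unsatisfiable ones yield far instances. Smaller formulas can be padded. The last assertion follows by taking $\delta=\kappa/4$. □

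In these instances $s_0$ and $s_1$ are bisimilar exactly when $\nu=0$, which Gaussian elimination decides. So the distance between them is hard to estimate even though their exact equivalence is easy to test.

**5.3. Local Networks.** Each of the two terms in $\beta^*=\max\{2,\alpha\}$ has its own obstruction.

**Theorem 5.5.** *Assume ETH, and fix $\Delta\ge2$ and $0<\beta<\beta^*$. No deterministic algorithm approximates $\rho^*$ to within a given $\epsilon$ on one-action $\Delta$-local networks in time $\exp(O(\epsilon^{-\beta}))\,n^{O(1)}$.*

*Proof.* We build two schedules in which each computed node reads at most $\Delta$ nodes. Copy nodes carry values between layers as needed.

First observe that a fingerprint can be computed with fan-in two, polynomial size and depth $O(\log m_1)$. Draw $\xi_j$ after $W_j$ has been computed. Each bit of each power of $\xi_j$ is a function of $O(\log m_j)$ bits, so its disjunctive normal form has polynomial size and can be evaluated in depth $O(\log m_j)$. Each bit of $p_{W_j}(\xi_j)$ is a parity of $m_j$ products of such a bit with a bit of $W_j$. The total depth is $O(\sum_j\log m_j)=O(\log m_1)$.

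*The exponent $\alpha$.* We implement the schedule of Theorem 5.4 with bounded fan-in. The vector $w$ takes a constant number of layers. After drawing $i$, compute all the indicators $\mathbf 1[i=u]$ in $O(\log\ell)$ layers. Then compute
$$w_i=\bigvee_u\big(w_u\wedge\mathbf 1[i=u]\big)$$
with one layer of conjunctions and $\lceil\log_\Delta m\rceil$ layers of $\Delta$-ary disjunctions. Including the fingerprint, the depth is $D=\log_\Delta m+O(\log\log m)$.

The proof of (5.1) is unchanged. By Lemma 5.2, an error equal to a small constant times $c^D$ separates $\nu=o(1)$ from $\nu\ge1/5$. Such an error satisfies
$$\epsilon\ge m^{-1/\alpha}(\log m)^{-O(1)}.\tag{5.2}$$

*The exponent $2$.* We replace the deep disjunction by a sum in the reward, using the sketch of Alon, Matias and Szegedy [1]. Compute $w=Gx+\sigma y$ as before. Then draw the $4\ell$ bits of a polynomial $g$ of degree at most three over $\mathbb F_{2^\ell}$. Index the equations by field elements $u$, and let $\zeta_u$ be the first bit of $g(u)$. These bits are fair and four-wise independent, and each is a parity of bits of $g$.

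Let $o$ be the fingerprint of $g$, and put
$$Q=\frac1m\sum_u(w_u\oplus\zeta_u),\qquad R=\tfrac34\,o+\tfrac14\,Q.$$
The last layer holds $o$ and the $m$ bits $w_u\oplus\zeta_u$. The depth is $O(\log\log m)$. We claim that
$$2^{-68}\sqrt{\nu/m}\le\Gamma\le\sqrt{\nu/m}.\tag{5.3}$$

Given a causal coupling, define
$$Z=\frac1m\sum_u\big((w_u\oplus\zeta_u)-(w_u'\oplus\zeta_u)\big),$$
using the first run's bits $\zeta_u$ in both terms. Condition on the past before $g$ is drawn, and let $h\ge\nu$ be the fraction of positions at which $w$ and $w'$ differ. Then $mZ$ is a sum of $hm$ four-wise independent signs. Hence, conditionally, $\mathbb EZ^2=h/m$ and $\mathbb EZ^4\le3(h/m)^2$. Hölder's inequality gives
$$\sqrt{h/(3m)}\le\mathbb E|Z|\le\sqrt{h/m}.$$

Coupling $x'=x+x^*$, with identical coins afterwards, gives $h=\nu$ and $R-R'=Z/4$. This proves the upper bound in (5.3).

For the lower bound, we have $|Z|\le|Q-Q'|+\mathbf 1[g\ne g']$ and
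$$|R-R'|\ge\tfrac14\max\big\{|Q-Q'|,\ \mathbf 1[o\ne o']\big\}.$$
By Lemma 5.3, it follows that $\sqrt{\nu/(3m)}\le4(1+2^{65})\,\mathbb E|R-R'|$. This proves (5.3). By Lemma 5.2, the two cases are separated at an error
$$\epsilon\ge m^{-1/2}(\log m)^{-O(1)}.\tag{5.4}$$

Both networks have size polynomial in $m$. Use (5.2) if $\beta^*=\alpha$, and (5.4) otherwise. The supposed algorithm would decide satisfiability in time $\exp(m^{\beta/\beta^*}(\log m)^{O(1)})+N^{O(1)}$. Since $m\le N^{1+o(1)}$, this is $2^{o(N)}$, contradicting ETH. □

**Corollary 5.6.** *On $\Delta$-local networks, error $(\log n)^{-1/\beta}$ is attainable in deterministic polynomial time if $\beta>\beta^*$. Under ETH, it is not attainable if $0<\beta<\beta^*$.*

*Proof.* The first claim follows from Theorem 3.4. For the second, pad a network with unused variables until $\log n\ge\epsilon^{-\beta}$, and apply Theorem 5.5. □

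## 6. Negligible Distances.

Theorem 5.4 holds however small the constant $\delta$ is. The complexity changes when $\delta$ is negligible. We prove this with Lemma 3.2, applied to trees of height slightly more than $\log^*n$. These trees still have polynomial size, although we can no longer decode them efficiently.

**Theorem 6.1.** *For every constant $\kappa>0$, the problem $\mathrm{Gap}(n^{-\log n},\kappa)$ for circuit MDPs belongs to SZK. For sufficiently small $\kappa$ it is SZK-complete, even with one action.*

*Proof.* For membership, choose a positive integer $h$ with $44c^h\le\kappa$, and let $H=\log^*n+h$. By (3.1), a tree of height $H$ has at most $n^{h+b+1+o(1)}$ nodes. We can therefore construct in polynomial time circuits that sample $\mathsf T_H(s)$ and $\mathsf T_H(s')$, in a common fixed-length encoding. We show that this is a reduction to the problem of Theorem 4.2.

Suppose the instance is far. Lemma 3.1 gives $\rho^*([s]_H,[s']_H)\ge40c^H$. Apply Lemma 3.2 to the realized types, of which there are at most $U_j$ at level $j$. By Markov's inequality, the event
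$$\|v_H(\mathsf T)-[s]_H\|<20c^H$$
has probability at least $9/10$ for a tree grown from $s$. It has probability at most $1/10$ for a tree grown from $s'$. The total variation distance is thus at least $4/5$.

For the near case, we claim that the laws of $\mathsf T_j(s)$ and $\mathsf T_j(s')$ are within $\Lambda_j\rho^*(s,s')$ in total variation, where
$$\Lambda_0=0,\qquad\Lambda_j=|A|\Big(\frac{2}{(1-c)\gamma_j}+\frac{k_j\Lambda_{j-1}}c\Big).$$
If we use the same $V$ in both roundings, the recorded rewards for action $a$ differ with probability at most $2|r_s^a-r_{s'}^a|/\gamma_j$. By induction, each pair of corresponding subtrees can be coupled to differ with probability at most $\Lambda_{j-1}T_K(\rho^*)(P_s^a,P_{s'}^a)$. A union bound and (2.1) prove the claim.

By (3.1), $\Lambda_H=n^{O(1)}$. Near instances therefore have total variation distance at most $1/3$ once $n$ is large. The finitely many smaller instances are handled directly.

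For hardness, take an instance of Theorem 4.2 of size $p$, and transform it with parameter $p$ into circuits $C_0,C_1$. Pad their inputs to a common length, and pad their outputs to a length $m_1$ equal to their total size. Use a schedule that draws an input $x$ and copies $\sigma$ in layer 1, and that computes $W_1=C_\sigma(x)$ in layer 2. Place $W_j$ and $\xi_j$ in layer $j+1$, and output the fingerprint. This gives a circuit MDP with $n=p^{O(1)}$ and $D=\log^*n+O(1)$.

Let $t$ be the total variation distance between the outputs of $C_0$ and $C_1$. Every coupling has $\Pr[W_1\ne W_1']\ge t$, and some coupling of $x$ and $x'$ attains equality. Using identical later coins for the upper bound and Lemma 5.3 for the lower bound, we get $2^{-65}t\le\Gamma\le t$. Hence $\rho^*(s_0,s_1)=\Theta(t\,\tau(n))$ by Lemma 5.2.

If $t\ge1-2^{-p}$, the instance is far, provided $\kappa$ is small enough. If $t\le2^{-p}$, it is near for all large $p$, which we can ensure by padding. □

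## 7. Conclusions.

The savings anticipated in [10] depend on the form of the factored model. Decision diagrams allow an error of order $c^{\log^*n}$ in randomized polynomial time, and no better unless $\mathrm{NP}\subseteq\mathrm{BPP}$. That accuracy is already attained by an algorithm that only samples the model. With bounded in-degree and averaged local rewards, the attainable error is an inverse power of $\log n$, and we have identified the power under ETH. The constants in our reductions are very large, and we have not tried to optimize them.

**7.1. Related Work.** For explicitly listed state spaces, bisimulation distances are tractable. Chen, van Breugel and Worrell [6] compute them in polynomial time for labelled Markov chains. A recent preprint [8] obtains polynomial time for discounted MDPs, using a reduction of Suilen and Pérez [26]. Calo et al. [5] estimate distances from sample streams. All these bounds are polynomial in the number of states, and hence exponential for a factored model. Bacci et al. [2] exploit a different kind of structure, namely the composition of systems.

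The closest earlier hardness results for factored models concern exact aggregation [15, 16] and planning [23]. They do not address additive approximation of the metric at a fixed discount. A threshold involving $\log^*n$ is known for the approximation ratio of asymmetric $k$-center [7]; our construction is unrelated to that one.

Our sample trees are a form of the tests with copying introduced by Larsen and Skou [22]. Lemma 3.2 uses one test function for each pair of candidates, following Yatracos [27]. It returns a vector of distances, so that no constant factor is lost at each level. Distance vectors play a related role in the work of Bousquet, Kane and Moran [3]. The other borrowed ingredients are credited where they are used.

**7.2. Future Work.** Theorem 5.4 proves NP-hardness, but we have not determined the exact complexity class of the problem with constant $\delta$. We also do not know where the transition to SZK occurs as $\delta$ decreases. Finally, our local networks contain variables with many children. It would be useful to know whether the exponent $\beta^*$ can be lowered when out-degrees are bounded as well.
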